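\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\csgn}{\operatorname{csgn}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{The Spurious-Free Capacity of Bipolar and Multistate Recurrent Correlation Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Valle and Lobo showed that complex-valued multistate recurrent correlation neural networks (RCNNs) always reach a stationary state. We determine how many random patterns $N$ neurons can store if this state must be one of the patterns. For the bipolar exponential network with any fixed base, the threshold is $N^{1/6}$, although its usual storage capacity is exponential. For an even resolution factor $K\geq4$, the best threshold attainable by exponential, high-order, and potential-function RCNNs is $N^{\varphi(K)/12}$, where $\varphi$ is Euler's totient. A steep exponential attains it, and at the threshold the number of spurious memories is asymptotically Poisson. For odd $K$, spurious memories appear in the steep exponential network already at $\Theta(\log N/\log\log N)$ patterns. The results extend to twin-multistate quaternion-valued and split-sign octonion-valued networks.
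\end{abstract}

\end{frontmatter}

\section{Introduction}

Recurrent correlation neural networks (RCNNs) are associative memories in which each stored pattern votes with a weight that increases with its overlap with the current state. Chiueh and Goodman \cite{chiueh} proposed the bipolar models and showed that exponential weights give exponential storage capacity. Exponential capacity has since been established for the related dense associative memories \cite{demircigil,lucibello}. Valle and Lobo \cite{valle} extended RCNNs to hypercomplex numbers, including the multistate neurons used by Jankowski et al.\ \cite{jankowski}. Their energy argument shows that the bipolar, complex multistate, twin-multistate, and split-sign networks stop from every initial state.

One would like to add that the network stops at a stored pattern. This holds in Example 1 of \cite{valle}, which is bipolar. It fails in Example 2, where a four-state network has a spurious memory whose overlaps with the stored patterns are exactly equal. We shall see that such equalities decide the matter for large random networks.

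The classical spurious memories are the mixtures found by Amit, Gutfreund, and Sompolinsky in the Hopfield network \cite{amit}. The closest work to ours is that of Gayrard \cite{gayrard}, who constructs hierarchical mixtures for general bipolar energies. Our constructions have a similar layered form, but our conclusion for exponential weights is different (see Remark \ref{rmk:minima}). A tie between two patterns also gives an unstable stationary point of the continuous softmax model, as discussed in \cite{cerauli}. We know of no earlier determination of the load at which a discrete RCNN acquires spurious memories.

In this paper, we find that load for $P$ random patterns and $N$ neurons with $K$ states each. Let $r=1$ if $K=2$ and $r=\varphi(K)/2$ otherwise. For even $K$ and polynomial loads, some exponential, high-order, or potential-function RCNN is free of spurious memories with probability tending to one if and only if
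\[ P=o(N^{r/6}). \]
The first spurious memories consist of two patterns with equal overlaps and a third that settles their disagreements. There are about $P^3/2$ candidates. Overlaps lie in a free abelian group of rank $r$, so the required equality has probability of order $N^{-r/2}$. Most of the work goes into excluding every other state. For odd $K$, a third pattern cannot settle all the disagreements. Long chains of patterns then take part, and their factorial number makes the threshold sublogarithmic.

Section \ref{sec:basic} fixes the model and the tools, and Section \ref{sec:triples} studies the three-pattern candidates. Section \ref{sec:main} contains the main theorems, which Section \ref{sec:examples} applies to the networks of \cite{valle}. Section \ref{sec:conclusion} lists what remains open, and an appendix compares conventions for ties.

\section{Basic Concepts on Multistate RCNNs}\label{sec:basic}

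Fix a resolution factor $K\geq2$. Put $\theta=2\pi/K$, $\zeta=e^{\ii\theta}$, $\cS=\{1,\zeta,\ldots,\zeta^{K-1}\}$, and $\cB(p,q)=\operatorname{Re}(\bar pq)$. The bipolar network is the case $K=2$. The values of $\cB$ on $\cS\times\cS$ span the field $\mathbb F=\mathbb Q(\cos\theta)$, whose dimension over the rationals $\mathbb Q$ is $r$.

Let $M(z)$ be the set of maximizers of $\cB(z,\cdot)$ on $\cS$. It consists of one state, two adjacent states, or all of $\cS$. We let $\csgn(z)$ be an element of $M(z)$ selected by a fixed rule that depends only on the set $M(z)$. Examples are $\operatorname{sgn}(0)=1$ and the use of half-open sectors. In the formal definition of \cite{valle}, a tied neuron keeps its state instead. That variant is treated in the appendix.

Given fundamental memories $\vu^1,\ldots,\vu^P\in\cS^N$, the overlaps, weights, and potentials of a state $\vx\in\cS^N$ are
\[
m_\xi=\sum_{i=1}^N\cB(u_i^\xi,x_i),\qquad w_\xi=f(m_\xi),\qquad h_i=\sum_{\xi=1}^Pw_\xi u_i^\xi .
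\]
An update replaces $x_i$ by $\csgn(h_i)$, at one neuron or at all of them. The exponential correlation neural network (ECNN) has $f(m)=e^{\alpha m}$.

\begin{deff}[Spurious memory]
A state is \emph{stationary} if $x_i=\csgn(h_i)$ for all $i$. It is a \emph{spurious memory} if it is stationary and is not a fundamental memory. The number of spurious memories, which does not depend on the update mode, is denoted by $X$.
\end{deff}

\begin{deff}[Exponential type]
A continuous non-decreasing function $f:[-N,N)\to[0,\infty)$ is of \emph{exponential type with rate} $\lambda>0$ if $\psi(t)=f(Nt)$ is positive and differentiable on $[-\frac12,\frac12]$ and satisfies $\lambda\leq\psi'/\psi\leq3\lambda$ there.
\end{deff}

This class contains the three nonlinear families of \cite{chiueh,valle} for all values of their parameters. The exponential has rate $\alpha N$. The high-order function $(1+m/N)^q$ and the potential function $(1-m/N)^{-q}$, written with normalized overlaps, have rate $2q/3$.

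Throughout, the entries $u_i^\xi$ are independent and uniform on $\cS$. Both $f$ and $P$ may depend on $N$, and $P\leq N^D$ for an arbitrary constant $D\geq1$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. The letter $C$ denotes positive constants independent of $N$. Note that w.h.p.\ all overlaps between different fundamental memories are at most $N/2$.

The first lemma adapts the energy argument of \cite{chiueh,valle} to our tie rule.

\begin{lem}\label{lem:energy}
Let $f$ be continuous and strictly increasing on an interval containing all overlaps along a trajectory, and let $F'=f$. Then $E=-\sum_\xi F(m_\xi)$ never increases. If every neuron is updated infinitely often, the trajectory reaches a stationary state. The same holds when each neuron maximizes $\cB(h_i,\cdot)$ over its own subset of $\cS$.
\end{lem}

\begin{proof}
For an update $\vx\to\vx'$, convexity gives $E(\vx)-E(\vx')\geq\sum_i\cB(h_i,x_i'-x_i)\geq0$. By strict convexity, $E(\vx)=E(\vx')$ only if no overlap changes. There are finitely many states, so the potentials are eventually constant. After that, each neuron changes at most once.
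\end{proof}

The \emph{levels} $T_1,T_2,\ldots$ of a state are the classes of indices $\xi$ with equal overlap, listed by decreasing overlap. Their \emph{level sums} at neuron $i$ are $\sigma_{ji}=\sum_{\xi\in T_j}u_i^\xi$.

\begin{lem}\label{lem:lex}
Consider the ECNN with $\alpha\geq N^r$ and $N$ large. For all $s,s'\in\cS$, the number $\cB(h_i,s-s')$ has the sign of the first non-zero term of $\cB(\sigma_{1i},s-s'),\cB(\sigma_{2i},s-s'),\ldots$, and vanishes if there is none. Thus $M(h_i)$ is obtained by maximizing $\cB(\sigma_{1i},\cdot)$, then maximizing $\cB(\sigma_{2i},\cdot)$ among the remaining states, and so on.
\end{lem}

\begin{proof}
Each $2\cos j\theta$ is an algebraic integer of $\mathbb F$ whose conjugates lie in $[-2,2]$. A non-zero signed sum of $n$ such numbers has a non-zero integer norm, so its absolute value is at least $(2n)^{1-r}$. Distinct overlaps therefore differ by at least $\frac12(4N)^{1-r}$, and the weights of consecutive levels have ratio at least $e^{N/C}$. Likewise, a non-zero $\cB(\sigma_{ji},s-s')$ has absolute value at least $\frac12(4P)^{1-r}$. Relative to the weight of $T_j$, all later levels contribute at most $2Pe^{-N/C}$, which is smaller.
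\end{proof}

Besides Hoeffding's inequality, we use the following standard results.
\begin{enumerate}
\item[(F1)] \emph{Local limit theorem} \cite[Section 7]{spitzer}. Let $Y_1,Y_2,\ldots$ be i.i.d.\ with mean zero and a finite support that contains $0$ and generates $\mathbb Z^d$. Then $n^{d/2}\Pr[Y_1+\cdots+Y_n=z]-p(z/\sqrt n)\to0$ uniformly in $z\in\mathbb Z^d$, where $p$ is the centered Gaussian density with the covariance of $Y_1$. We apply this in finitely generated subgroups of $\mathbb F$ or $\mathbb F^2$, with $d$ the dimension of their rational span.

\item[(F2)] \emph{Littlewood--Offord inequality} \cite{erdos}. A sum of $\nu$ non-zero reals with independent fair signs takes any given value with probability at most $\binom{\nu}{\lfloor\nu/2\rfloor}2^{-\nu}\leq(1+\nu)^{-1/2}$. If $\nu$ is binomial with parameters $(n,p)$, Jensen's inequality gives $\Ex(1+\nu)^{-1/2}\leq((n+1)p)^{-1/2}$.

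\item[(F3)] \emph{Chen--Stein bound} \cite{arratia}. Let $W$ count the events $A_\tau$ that occur. Suppose each $A_\tau$ is independent of the family of events indexed outside a set $\Gamma_\tau\ni\tau$. The total variation distance from $W$ to the Poisson law of mean $\Ex W$ is at most
\[
2\sum_\tau\sum_{\tau'\in\Gamma_\tau}\Pr[A_\tau]\Pr[A_{\tau'}]+2\sum_\tau\sum_{\tau'\in\Gamma_\tau\setminus\{\tau\}}\Pr[A_\tau\cap A_{\tau'}].
\]

\item[(F4)] \emph{Bernstein's inequality} \cite[Section 2.8]{vershynin}. Let $R_1,\ldots,R_P$ be i.i.d.\ with $\Pr[|R_1|>vs]\leq2e^{-s/2}$ for all $s>0$. Their sum deviates from its mean by more than $Cv(\sqrt{Pt}+t)$ with probability at most $2e^{-t}$.
\end{enumerate}

\section{Mixtures of Three Fundamental Memories}\label{sec:triples}

In this section $K$ is even. No state then lies on the axis of symmetry between two adjacent states, so
\begin{equation}\label{eq:even}
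\cB(u,s)\neq\cB(u,s\zeta),\qquad\forall u,s\in\cS .
\end{equation}
A \emph{triple} is $\tau=(\{a,b\},c)$ with $a,b,c$ distinct indices. Let $y_i^\tau$ be the maximizer of $\cB(u_i^c,\cdot)$ on $M(u_i^a+u_i^b)$, which is unique by \eqref{eq:even}. Let $W$ be the number of triples for which the following event occurs:
\[
A_\tau=\{m_a(\vy^\tau)=m_b(\vy^\tau)>m_c(\vy^\tau)\}.
\]

For $K=2$, the vector $\vy^\tau$ is the majority of the three memories. For $K=4$, a rotation by $\pi/4$ turns $\cS$ into $\{(\pm1\pm\ii)/\sqrt2\}$, and $\vy^\tau$ is the majority in each of the $2N$ real coordinates.

The means $\mu_\xi=\Ex\,\cB(u_i^\xi,y_i^\tau)$ vanish for $\xi\notin\{a,b,c\}$ and satisfy
\begin{equation}\label{eq:means}
\mu_a=\mu_b\geq\tfrac12,\qquad \mu_c\geq\tfrac1K,\qquad\text{and}\quad \mu_c\leq\tfrac5{12}\ \text{ if }K\geq6 .
\end{equation}
Indeed, $2\mu_a\geq\Ex\,\cB(u_i^a+u_i^b,u_i^a)=1$. For $\mu_c$, condition on $M(u_i^a+u_i^b)$. With probability $1/K$ this set is $\cS$, and the conditional mean is $1$. If it is a single state, the mean is $0$. Otherwise it is an adjacent pair $\{s,s'\}$, which has probability at most $1/2$, and the mean is $\frac12\Ex|\cB(u_i^c,s-s')|\leq\sin(\pi/K)$. Hence $\frac1K\leq\mu_c\leq\frac1K+\frac12\sin\frac\pi K$.

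\begin{lem}\label{lem:count}
There is $\kappa_K>0$, with $\kappa_2=1/(4\sqrt\pi)$, such that the following holds. If $P^3N^{-r/2}\to\gamma<\infty$, then $W$ converges in law to a Poisson variable of mean $\kappa_K\gamma$. If $P^3N^{-r/2}\to\infty$, then $W\geq1$ w.h.p.
\end{lem}

\begin{proof}
The difference $m_a(\vy^\tau)-m_b(\vy^\tau)$ is a sum of $N$ independent copies of $Y^\tau=\cB(u^a-u^b,y^\tau)$, where we omit the neuron index. This variable is symmetric and can be zero.

Its values span $\mathbb F$, even under the restriction $u^c=u^a$. To see this, take $u^a=u^c=1$. The choice $u^b=-1$ gives $Y^\tau=2$. The choice $u^b=\zeta^{2j+1}$ with $0<2j+1<K/2$ gives $y^\tau=\zeta^j$ and $Y^\tau=\cos j\theta-\cos(j+1)\theta$. The span thus contains $\cos j\theta$ for $0\leq j\leq K/4$, and every other cosine equals one of these up to sign.

By (F1), $\Pr[m_a=m_b]$ is asymptotic to a positive multiple of $N^{-r/2}$. For $K\geq6$, the event $m_c\geq m_a$ is exponentially unlikely by \eqref{eq:means}. Hence, for some $\kappa_K>0$,
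\begin{equation}\label{eq:single}
\Pr[A_\tau]\sim2\kappa_KN^{-r/2}.
\end{equation}
For $K=2$, let $n_\xi$ count the neurons at which $\vu^\xi$ is outvoted, so that $A_\tau=\{n_a=n_b<n_c\}$. The vector $(n_a-n_b,n_c-n_a)$ is a random walk with equally likely steps $(0,0),(1,-1),(-1,0),(0,1)$. By (F1) in dimension one, its first coordinate vanishes with probability $\sim(\pi N)^{-1/2}$. By (F1) in dimension two, each sign of the second coordinate accounts asymptotically for at least half of this probability, and so for exactly half. This gives \eqref{eq:single} with the stated $\kappa_2$. The case $K=4$ is the bipolar case with $2N$ coordinates.

Next let $\tau'=(\{a',b'\},c')\neq\tau$. We claim that the values of $(Y^\tau,Y^{\tau'})$ span $\mathbb F^2$. If $(a',b')=(a,b)$, take $u^a=1$ and $u^b=-1$. The pair is then $(2\cB(1,u^c),2\cB(1,u^{c'}))$ with $u^c$ and $u^{c'}$ arbitrary, which suffices. If $\{a',b'\}\neq\{a,b\}$, impose $u^a=u^b$, so that $Y^\tau=0$. On the entries of $\tau'$ this imposes at most one of the restrictions $u^{c'}=u^{a'}$ and $u^{c'}=u^{b'}$. The span therefore contains $\{0\}\times\mathbb F$ and, symmetrically, $\mathbb F\times\{0\}$. By (F1), $\Pr[A_\tau\cap A_{\tau'}]=O(N^{-r})$.

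There are $P(P-1)(P-2)/2$ triples, and $O(P^5)$ pairs of triples share an index. If $\gamma<\infty$, then $\Ex W\to\kappa_K\gamma$ and the bound in (F3) is $O(P^5N^{-r})=o(1)$. Otherwise, $\operatorname{Var}W\leq\Ex W+O(P^5N^{-r})=o((\Ex W)^2)$, and Chebyshev's inequality applies.
\end{proof}

\begin{lem}\label{lem:stationary}
If $P\to\infty$ and $f$ is of exponential type with rate $\lambda\geq2K\log P$, then $X\geq W$ w.h.p.
\end{lem}

\begin{proof}
Put $\delta=1/(8K)$. By Hoeffding's inequality, w.h.p.\ $|m_\xi(\vy^\tau)-N\mu_\xi|\leq\delta N$ for all $\tau$ and $\xi$. Suppose that $A_\tau$ occurs. At the state $\vy^\tau$ we have $w_a=w_b\geq w_c$. By \eqref{eq:means}, every other weight is at most $e^{-\lambda(1/K-2\delta)}w_c\leq P^{-3/2}w_c$.

For $s\neq y_i^\tau$, put $p=\cB(u_i^a+u_i^b,y_i^\tau-s)$ and $q=\cB(u_i^c,y_i^\tau-s)$. These take finitely many values. So there is a constant $\eta\in(0,1]$ such that either $p\geq\eta$, or $p=0$ and $q\geq\eta$. If $K\geq6$, then $w_a/w_c\geq e^{\lambda/24}\to\infty$ by \eqref{eq:means}, whence $w_ap+w_cq\geq\eta w_c$. If $K\leq4$, each real coordinate of $w_a(u_i^a+u_i^b)+w_cu_i^c$ has the majority sign and absolute value at least $w_c/\sqrt2$, which gives the same inequality. Therefore
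\[ \cB(h_i,y_i^\tau-s)\geq(\eta-2P^{-1/2})w_c>0, \]
and $\vy^\tau$ is stationary. Its largest overlap is attained twice, so it is not a fundamental memory. Its first two levels are $\{a,b\}$ and $\{c\}$, so different triples give different states.
\end{proof}

\section{The Spurious-Free Capacity}\label{sec:main}

\subsection{Exponential Networks with an Even Resolution Factor}

Up to the threshold, the mixtures of Section \ref{sec:triples} are the only spurious memories.

\begin{thm}\label{thm:even}
Let $K$ be even. Consider the ECNN with $\alpha\geq N^r$ or, if $K=2$, with $\alpha\geq\alpha_0$ for any constant $\alpha_0>0$. Suppose that $P^3N^{-r/2}\to\gamma\in[0,\infty)$. Then w.h.p.\ all fundamental memories are stationary, and $X$ converges in law to a Poisson variable of mean $\kappa_K\gamma$. In particular, $\Pr[X=0]\to e^{-\kappa_K\gamma}$.
\end{thm}

\begin{rmk}
For $P=o(N^{r/6})$, Lemma \ref{lem:energy} now shows that w.h.p.\ all $K^N$ initial states lead to fundamental memories, in both update modes.
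\end{rmk}

\begin{rmk}\label{rmk:minima}
For $K=2$, every local minimum of $E$ under single flips is stationary. Indeed, let $w^+$ and $w^-$ be the total weights agreeing and disagreeing with $x_i$. Minimality means $w^+e^{-2\alpha}+w^-e^{2\alpha}\leq w^++w^-$, so $w^+\geq e^{2\alpha}w^-$. Hence, for $P=o(N^{1/6})$, the exponential energy of \cite{demircigil} w.h.p.\ has no local minima besides the stored patterns.

For mixtures of three or more patterns, this is incompatible with Theorem 1.7 of \cite{gayrard}, which asserts that mixed memories are almost surely eventually fixed points of that model. The simplest case can be checked directly. The three overlaps of a given majority vector typically differ by amounts of order $\sqrt N$, so one weight dominates the others.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:even}]
At a fundamental memory, the other weights w.h.p.\ total at most $Pe^{-\alpha N/2}=o(1)$ times its own, so it is stationary. By Lemmas \ref{lem:count} and \ref{lem:stationary}, the latter being needed only for $\gamma>0$, it remains to prove the following:
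\begin{equation}\label{eq:claim}
\text{w.h.p., every spurious memory is some $\vy^\tau$ for which $A_\tau$ occurs.}
\end{equation}

\medskip\noindent\textit{Case 1: $\alpha\geq N^r$.}
Split the neurons into halves $H_0$ and $H_1$. Let $G$ be the event that, for all $a\neq b$, each half contains at least $N/(4K)$ neurons with $u_i^b=-u_i^a$. It holds w.h.p.

The \emph{list} of a state is its sequence of levels, cut after the first singleton level if there is one. It consists of sets $T_1,\ldots,T_l$ of sizes $k_j\geq2$, followed by a singleton unless these sets exhaust the indices. By Lemma \ref{lem:lex} and \eqref{eq:even}, only one maximizer remains after a singleton level. So each list defines a vector $\vy$, depending only on the level sums of the list, and any stationary state with that list equals $\vy$. If $l=0$, then $\vy$ is a fundamental memory.

Fix a list with $l\geq1$. We show that, with $\omega=CN^{-r/2}$,
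\begin{equation}\label{eq:list}
\Pr[\,G\text{ holds and $m_\xi(\vy)$ is constant on each }T_j\,]\leq\prod_{j=1}^l\omega^{k_j-1}.
\end{equation}
Enumerate each $T_j$ as $\xi_1,\ldots,\xi_k$. For $1\leq t<k$, call the pair $(\xi_t,\xi_{t+1})$ \emph{active} at neuron $i$ if $i\in H_{t\bmod2}$ and $u_i^{\xi_{t+1}}=-u_i^{\xi_t}$. The pairs examined at any one neuron are disjoint. Condition on which pairs are active at each neuron, and on all entries outside active pairs. This fixes the level sums, and hence $\vy$. The first entries of the active pairs remain independent and uniform.

Let $Z_t$ be the sum of $\cB(u_i^{\xi_t},y_i)$ over the neurons where $(\xi_t,\xi_{t+1})$ is active, and put $Z_0=Z_k=0$. These variables are conditionally independent, also across levels, and $m_{\xi_t}(\vy)-Z_t+Z_{t-1}$ is fixed. In particular, the sum of the overlaps over $T_j$ is fixed. Equality of these overlaps therefore prescribes each of them, and so prescribes $Z_1,\ldots,Z_{k-1}$.

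If the conditioning is compatible with $G$, each of these $Z_t$ is a sum of at least $N/(4K)$ independent copies of $\cB(u,1)$ with $u$ uniform. A sum of two copies is symmetric, can vanish, and has values spanning $\mathbb F$. By (F1), $Z_t$ takes any given value with probability at most $\omega$. This proves \eqref{eq:list}.

There are at most $P^{1+\sum k_j}$ lists with given sizes. Put
\[ \rho=\sum_{k\geq2}P^k\omega^{k-1}=\frac{P^2\omega}{1-P\omega}=o(1). \]
Summing \eqref{eq:list} over all lists except those with $l=1$ and $k_1=2$ gives at most
\[
P(\rho-P^2\omega)+\frac{P\rho^2}{1-\rho}=O(P^5N^{-r})=o(1).
\]
A list consisting of one pair and no singleton requires $P=2$ and contributes at most $\omega$. The remaining lists are the triples, which proves \eqref{eq:claim}.

\medskip\noindent\textit{Case 2: $K=2$ and $\alpha\geq\alpha_0$.}
Here $P=O(N^{1/6})$. Unequal weights can now nearly cancel, so we replace levels by larger blocks. The following construction applies to any vector of integer overlaps, with $w_\xi=e^{\alpha m_\xi}$.

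\smallskip\noindent\textit{Marks.}
The \emph{profile} of a set $T$ of $k$ indices is $(m_\xi-m_{\min T})_{\xi\in T}$. Consider the numbers $\log|\sum_{\xi\in T}\pm w_\xi|$ over all non-zero signed sums. Let $t_1$ be the largest, and let $t_{j+1}$ be the largest that is at most $t_j-1$, as long as one exists. We call $t_1,\ldots,t_q$ the \emph{marks} of $T$. Each of the numbers considered lies in exactly one interval $(t_j-1,t_j]$, and we assign it the mark $t_j$. Up to translation by $\alpha m_{\min T}$, all this depends only on the profile.

The $2^q$ subset sums of $e^{t_1},\ldots,e^{t_q}$ are distinct. Each is a combination of the $w_\xi$, $\xi\in T$, with integer coefficients in $[-q,q]$. Hence $2^q\leq(2q+1)^k$, and so
\begin{equation}\label{eq:marks}
q\leq Ck\log N .
\end{equation}
This is a form of a lemma of Goemans reported in \cite{radzik}.

\smallskip\noindent\textit{Blocks.}
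Start from the partition into singletons. As long as two blocks have marks at distance at most $2+\log N$, merge them and compute the marks of their union. At the end, non-zero signed sums from different blocks differ in absolute value by a factor greater than $N\geq P$. Thus $h_i$ has the sign of the non-zero block sum $\sum_{\xi\in T}w_\xi u_i^\xi$ with the highest mark, and vanishes if there is none. The sum of a singleton never vanishes, so only the heaviest singleton matters.

Let $p_k$ count the profiles with which a given $k$-set can arise as a block. In a merger, the two profiles and the two nearby marks leave at most $C\log N$ values for the integer offset between the overlaps of the two parts. By \eqref{eq:marks}, with $Q=C\log^3N$,
\[
p_1=1,\qquad p_k\leq Q\sum_{j=1}^{k-1}\binom kj\,j(k-j)\,p_jp_{k-j}.
\]
Since $j!\,(k-j)!\leq(k-1)!$, induction bounds $p_k$ by $k!\,(k-1)!\,Q^{k-1}$ times the $(k-1)$th Catalan number. Therefore
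\begin{equation}\label{eq:profiles}
\binom Pkp_k\leq P^k(k-1)!\,(4Q)^{k-1}\leq(4QP^2)^{k-1},\qquad 2\leq k\leq P .
\end{equation}

\smallskip\noindent\textit{Counting schemes.}
The \emph{scheme} of the overlap vector records the non-singleton blocks, their profiles, the heaviest singleton if there is one, and the order of the marks of all these blocks. Suppose there are $l\geq1$ non-singleton blocks, of sizes $k_j$, and put $n=\sum_j(k_j-1)\geq l$.

The recorded blocks have at most $L=\lceil Cn\log N\rceil$ marks. Given the profiles, these marks depend on at most $l$ real parameters, up to a common translation. Their order is determined by a cell of an arrangement of at most $L^2$ hyperplanes, so it has at most $\sum_{j\leq l}\binom{L^2}j\leq(eL^2/l)^l$ possibilities. The blocks are unordered, which saves a factor $l!$, and
\[
\frac1{l!}\Big(\frac{eL^2}l\Big)^l\leq\Big(\frac{eL}l\Big)^{2l}\leq(C\log N)^{2n},
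\]
because $(n/l)^l\leq e^n$. There are at most $2^n$ sequences of sizes with a given $n$. By \eqref{eq:profiles}, the number of schemes with a given $n$ is at most
\begin{equation}\label{eq:schemes}
P\,(CP^2\log^5N)^n .
\end{equation}

\smallskip\noindent\textit{The probability of a scheme.}
A scheme determines the Boolean function $g(u)=\csgn(\sum_\xi w_\xi u^\xi)$ on $\{-1,1\}^P$. A stationary state with this scheme must equal the vector $\vy$ with $y_i=g(u_i^1,\ldots,u_i^P)$, and $\vy$ must have the recorded profiles.

Let $I_\xi$ be the probability that flipping $u^\xi$ changes $g(u)$. As $g$ is monotone, $I_\xi=\Ex[g(u)u^\xi]$. Hence $I_a+I_b\leq\Ex|u^a+u^b|=1$ for $a\neq b$. In each non-singleton block, choose a reference index with the largest $I_\xi$. The other $n$ indices of these blocks have $I_\xi\leq1/2$. Allot to them disjoint sets of $\lfloor N/n\rfloor$ neurons.

For a neuron $i$ allotted to $\xi$, call $u_i^\xi$ \emph{idle} if flipping it leaves $y_i$ unchanged. This depends only on the other entries at that neuron. The numbers $\nu_\xi$ of idle entries are independent binomial variables with success probabilities at least $1/2$. Condition on all entries that are not idle. Then $\vy$ and the reference overlaps are fixed. The other $n$ overlaps are independent, each being a constant plus a sum of $\nu_\xi$ fair signs. By (F2), the recorded profiles occur with probability at most $(2n/N)^{n/2}$.

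Together with \eqref{eq:schemes}, this bounds the probability of a stationary state with $n\geq2$ by
\[
P\sum_{n=2}^P\Big(CP^2\sqrt{n/N}\,\log^5N\Big)^n .
\]
The term $n=2$ contributes $O(N^{-1/6}\log^{10}N)$. Since $\sqrt n=O(N^{1/12})$, the other terms contribute $O(N^{-1/12}\log^{15}N)$ in total.

\smallskip\noindent\textit{The remaining schemes.}
If all blocks are singletons, the state is a fundamental memory. If $n=1$, there is one block $\{a,b\}$, say with $w_a\geq w_b$. Let $c$ be the heaviest singleton, if any.

Suppose $w_a>w_b$. Then $w_a-w_b\geq(1-e^{-\alpha_0})w_a$. The block sum always has the sign of $u_i^a$, and the marks of the block are within a bounded distance of each other. For large $N$ the mark of $c$ cannot lie between them, so the state is $\vu^a$ or $\vu^c$.

Suppose $w_a=w_b$. If $c$ exists, then either the state is $\vu^c$, or it is $\vy^\tau$ and $A_\tau$ occurs. If $c$ does not exist, then $P=2$, and this single scheme has probability at most $(2/N)^{1/2}$. This proves \eqref{eq:claim}.
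\end{proof}

\subsection{Optimality Among Networks of Exponential Type}

No other choice of family or parameter improves Theorem \ref{thm:even}, even in the constant.

\begin{thm}\label{thm:optimal}
Let $K$ be even and let $f$ be of exponential type with an arbitrary rate $\lambda=\lambda(N)>0$. If $P\leq N^D$ and $P^3N^{-r/2}\to\gamma\in(0,\infty]$, then
\[ \limsup_{N\to\infty}\Pr[X=0]\leq e^{-\kappa_K\gamma}. \]
\end{thm}

\begin{proof}
Note that $P\to\infty$. Along values of $N$ with $\lambda\geq2K\log P$, the claim follows from Lemmas \ref{lem:count} and \ref{lem:stationary}. Assume now that $\lambda<2K\log P$. We show that w.h.p.\ there is a spurious memory near the vector $\vy$ given by
\[ y_i=\csgn(b_i),\qquad b_i=\sum_{\xi=1}^Pu_i^\xi . \]

Put $\delta=1/(72KD)$. By symmetry, $\Ex\,\cB(u_i^\xi,y_i)=\Ex\,\cB(b_i,y_i)/P\in[0,P^{-1/2}]$. So w.h.p.\ $|m_\xi(\vy)|\leq\delta N$ for all $\xi$. Then $|m_\xi|\leq3\delta N$ throughout the Hamming ball of radius $\lfloor\delta N\rfloor$ about $\vy$. This ball contains no fundamental memory.

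Normalize $\psi(0)=1$. On $[-3\delta,3\delta]$ we have
\[
\psi'\leq3\lambda e^{9\delta\lambda}\leq\Lambda:=6KP^{1/(4D)}\log P=o\big(\min\{N,P\}^{1/2}\big).
\]
Define $R(t)=\int_0^t\psi-t$ on this interval and $R(t)=0$ elsewhere, so that $|R(t)|\leq\Lambda t^2$. In the ball, the energy with $F(0)=0$ satisfies
\begin{equation}\label{eq:split}
-\frac{E(\vx)}N=\frac1N\sum_{i=1}^N\cB(b_i,x_i)+\sum_{\xi=1}^PR\big(m_\xi(\vx)/N\big).
\end{equation}
For any fixed $\vx\in\cS^N$, the terms of the last sum are i.i.d., and their law does not depend on $\vx$. By Hoeffding's inequality they satisfy (F4) with $v=\Lambda/N$. Take $t=2N\log K$ and a union bound over $\cS^N$. It follows that w.h.p.\ the last sum varies over all states by at most $C\Lambda(\sqrt{P/N}+1)=o(\sqrt P)$.

The variable $b_i/\sqrt P$ converges in law to a non-degenerate Gaussian, real if $K=2$ and complex otherwise. So there is a constant $\eta>0$ such that the two largest values of $\cB(b_i,\cdot)$ on $\cS$ are within $\eta\sqrt P$ of each other with probability at most $\delta/4$. W.h.p.\ this happens at no more than $\delta N/2$ neurons. A state on the boundary of the ball then differs from $\vy$ at $\delta N/3$ or more of the other neurons. Its first term in \eqref{eq:split} is smaller than that of $\vy$ by at least $\delta\eta\sqrt P/3$.

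Thus every boundary state has higher energy than $\vy$. By Lemma \ref{lem:energy}, the asynchronous trajectory from $\vy$ stays inside the ball and ends at a spurious memory.
\end{proof}

\subsection{Exponential Networks with an Odd Resolution Factor}

For odd $K$, property \eqref{eq:even} fails: exactly one state is indifferent between two given adjacent states.

\begin{thm}\label{thm:odd}
Let $K\geq3$ be odd and consider the ECNN with $\alpha\geq N^r$.
\begin{enumerate}
\item[(a)] If $P\leq\frac13\log N/\log\log N$, then $X=0$ w.h.p.
\item[(b)] If $K\log N/\log\log N\leq P\leq N^D$, then $\liminf_{N\to\infty}\Pr[X\geq1]>0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:lex}, a stationary state is determined by its sequence of levels. There are at most $P^P\leq N^{1/3}$ such sequences. For a spurious memory, the first level contains two indices $a$ and $b$. Fix such a sequence and let $\vy$ be the vector it determines.

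The variables $Y_i=\cB(u_i^a-u_i^b,y_i)$ are i.i.d. They are symmetric, because exchanging $u_i^a$ and $u_i^b$ preserves the level sums. If $u_i^b=\zeta$ and all other entries at neuron $i$ equal $1$, then $y_i\in\{1,\zeta\}$ and $Y_i\neq0$. Hence $\Pr[Y_i\neq0]\geq K^{-P}=N^{-o(1)}$. By (F2), the necessary equality $\sum_iY_i=0$ has probability at most $N^{-1/2+o(1)}$. A union bound proves (a).

\medskip
(b) We build many candidates whose first level should be $\{1,2\}$, and show that with positive probability one of them has $m_1=m_2$.

\smallskip\noindent\textit{The first level.}
For $0\leq d<K/2$, let $\mathcal I_d$ be the set of neurons with $u_i^2/u_i^1=\zeta^{\pm d}$. Call a neuron odd or even according to $d$, and let $k=\lfloor(K+1)/4\rfloor$ be the number of odd values of $d$. Write
\[ M(u_i^1+u_i^2)=\{z_i+v_i,\;z_i-v_i\}, \]
with $z_i$ and $v_i$ depending only on the unordered pair $\{u_i^1,u_i^2\}$. Here $z_i$ is parallel and $v_i$ is orthogonal to $u_i^1+u_i^2\neq0$. At even neurons $v_i=0$, and at odd neurons $|v_i|=\sin(\pi/K)$.

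Let $\mathcal F$ be the $\sigma$-field generated by the unordered pairs and by $\vu^3,\ldots,\vu^P$. For $i\in\mathcal I_d$ with $d$ odd, we have $\cB(u_i^1-u_i^2,v_i)=\varepsilon_ic_d$ with a constant $c_d>0$. Given $\mathcal F$, the $\varepsilon_i$ are independent fair signs. Every state of the form $x_i=z_i+s_iv_i$, $s_i=\pm1$, satisfies
\begin{equation}\label{eq:top}
m_1-m_2=\sum_{d\text{ odd}}c_d\sum_{i\in\mathcal I_d}\varepsilon_is_i,\qquad
m_1+m_2\geq N+\sum_i\cB(u_i^1,u_i^2),
\end{equation}
and the last sum is $o(N)$ w.h.p.

\smallskip\noindent\textit{The candidates.}
For $\xi\geq3$, call $\beta_i^\xi=\cB(u_i^\xi,v_i)$ the \emph{vote} of $\xi$. At an odd neuron it is symmetric and vanishes with probability $1/K$. Put $\mu=\Ex|\beta_i^\xi|>0$. By the Cauchy--Schwarz inequality,
\[ \mu\leq\Pr[i\text{ is odd}]\,\sin(\pi/K)/\sqrt2<\tfrac12, \]
where for $K=3$ we use $\Pr[i\text{ is odd}]=2/3$.

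Let $J=\lceil k\log N/\log\log N\rceil$, so that $2J+2\leq P$ for large $N$ and $K^J=N^{o(1)}$. Let $\Omega$ be the set of sequences $a=(a_1,\ldots,a_J)$ of distinct indices from $\{3,\ldots,2J+2\}$. Since $J^J\leq|\Omega|\leq(2J)^J$, we have $|\Omega|=N^{k+o(1)}$.

For $a\in\Omega$ and an odd neuron $i$, let $s_i^a$ be the sign of the first non-zero vote among $\beta_i^{a_1},\ldots,\beta_i^{a_J}$. Call $i$ \emph{open} if all these votes vanish. To define $s_i^a$ at open neurons, run the ECNN with memories $\vu^3,\ldots,\vu^P$ from $s_i=1$, restricting each open neuron to $z_i\pm v_i$ and keeping the other neurons fixed. This stops by Lemma \ref{lem:energy}. We obtain an $\mathcal F$-measurable state $\vx^a$ with $x_i^a=z_i+s_i^av_i$.

For $\xi\geq3$, the overlap is $\sum_i\cB(u_i^\xi,z_i)+\sum_is_i^a\beta_i^\xi$, and the first sum has mean zero. If $\xi=a_j$, a term of the second sum equals $|\beta_i^\xi|$ when the first $j-1$ votes vanish, and is centered otherwise. If $\xi$ is not in $a$, the term is at most $|\beta_i^\xi|$ at open neurons, and is centered elsewhere. Apply Hoeffding's inequality to these polynomially many sums. W.h.p., for all $a\in\Omega$, all $j\leq J$, and all $\xi\geq3$ not in $a$,
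\begin{equation}\label{eq:order}
m_{a_j}(\vx^a)=\mu NK^{1-j}+O(N^{2/3}),\qquad m_\xi(\vx^a)\leq\mu NK^{-J}+O(N^{2/3}).
\end{equation}

Let $G_a$ be the event that $\sum_{i\in\mathcal I_d}\varepsilon_is_i^a=0$ for every odd $d$. On $G_a$, relations \eqref{eq:top} and \eqref{eq:order} show that the levels of $\vx^a$ begin with $\{1,2\},\{a_1\},\ldots,\{a_J\}$. By Lemma \ref{lem:lex}, $M(h_i)\subseteq\{z_i\pm v_i\}$. The choice between these two states is made by the sign of $\cB(h_i,v_i)=\sum_{\xi\geq3}w_\xi\beta_i^\xi$, or by the tie rule if this vanishes. It agrees with $s_i^a$, by construction at open neurons and by Lemma \ref{lem:lex} at the other odd neurons. Thus $\vx^a$ is stationary. It is spurious because its largest overlap is attained twice.

\smallskip\noindent\textit{The second moment.}
Let $a\neq a'$ have a longest common prefix of length $j\geq0$. The signs $s_i^a$ and $s_i^{a'}$ differ if the first $j$ votes vanish and $a_{j+1},a'_{j+1}$ cast votes of opposite signs. They agree if $a_1$ and $a_1'$ both vote positively. So w.h.p., for all such pairs and all odd $d$, the set $\mathcal I_d$ contains at least $NK^{-j}/C$ disagreements and at least $N/C$ agreements.

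The parities of the sizes $|\mathcal I_d|$, $d$ odd, perform a lazy random walk on $(\mathbb Z/2)^k$. They are therefore all even with probability tending to $2^{-k}$. Condition on an outcome of $\mathcal F$ with these parities and with all the high-probability properties above.

Every $G_a$ then has the same probability $p\geq N^{-k/2}/C$. If $G_a$ and $G_{a'}$ both occur, the signed sums over the agreements and over the disagreements vanish separately in each $\mathcal I_d$. By (F2),
\[ \Pr[G_a\cap G_{a'}\mid\mathcal F]\leq CK^{jk/2}N^{-k}\leq CK^{jk/2}p^2 . \]
At most a fraction $J^{-j}$ of $\Omega$ shares its first $j$ entries with $a$. The number $V$ of events $G_a$ that occur therefore satisfies
\[
\frac{\Ex[V^2\mid\mathcal F]}{\Ex[V\mid\mathcal F]^2}\leq\frac1{|\Omega|p}+C\sum_{j\geq0}\Big(\frac{K^{k/2}}J\Big)^j=O(1).
\]
By the Cauchy--Schwarz inequality, $\Pr[V\geq1\mid\mathcal F]$ is bounded away from zero. This proves (b).
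\end{proof}

\section{Examples with Hypercomplex-Valued Networks}\label{sec:examples}

The quaternion-valued and octonion-valued discrete networks of \cite{valle} reduce to the cases above when ties are resolved separately in each component.

\begin{exmp}[Split-sign networks]
On a Cayley--Dickson algebra of dimension $d$, the form $\cB$ is the Euclidean inner product, and the split-sign function acts on each coordinate. The stationary states are those of a bipolar network with $dN$ neurons. For any fixed $\alpha>0$, if $P^3/\sqrt N\to\gamma$, then
\[ \Pr[X=0]\to\exp\Big(-\frac{\gamma}{4\sqrt{\pi d}}\Big). \]
The cases $d=1$ and $d=8$ are the bipolar and octonion-valued ECNNs.
\end{exmp}

\begin{exmp}[Twin-multistate networks]
A twin-multistate quaternion is a pair of elements of $\cS$, and $\cB$ is the sum of the two complex forms. The stationary states are those of a complex-valued network with $2N$ neurons. All three theorems hold with $2N$ in place of $N$.
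\end{exmp}

\begin{exmp}[Encodings of gray levels]
Valle and Lobo compare four networks that represent $256$ values per pixel. For uniformly random memories with $N$ pixels, Theorems \ref{thm:even} and \ref{thm:optimal} give the following best attainable thresholds.
\begin{center}
\begin{tabular}{lcc}\hline
Network & $r$ & Threshold for $P$\\ \hline
Bipolar, or octonion-valued split-sign & $1$ & $N^{1/6}$\\
Quaternion-valued twin-multistate, $K=16$ & $4$ & $N^{2/3}$\\
Complex-valued multistate, $K=256$ & $64$ & $N^{32/3}$\\ \hline
\end{tabular}
\end{center}
Replacing $K=256$ by $K=255$ lowers the threshold of the steep ECNN to $\Theta(\log N/\log\log N)$. These are asymptotic statements for fixed $K$, and they do not predict the outcome of experiments with small natural images.
\end{exmp}

\section{Concluding Remarks}\label{sec:conclusion}

We determined how far convergence to an equilibrium can be strengthened to convergence to a fundamental memory. For even $K$, polynomial loads, and networks of exponential type, this is possible with high probability exactly when $P=o(N^{r/6})$. For odd $K$, the steep ECNN loses the property at a load of order $\log N/\log\log N$.

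Our absence results exclude every spurious stationary state. The states built from equal overlaps halt the dynamics, but we do not claim that they attract their neighbors, since changing one neuron can destroy the equality. The threshold for attracting spurious memories remains open. We have also not determined the threshold for fixed $\alpha$ and general $K$, whether Theorem \ref{thm:optimal} extends to every non-decreasing $f$, or whether the probability in Theorem \ref{thm:odd}(b) tends to one.

\appendix
\section{Some Remarks on the Treatment of Ties}

Suppose that a neuron keeps its state whenever $|M(h_i)|>1$, as in \cite{valle}. Every state that is stationary in our sense remains stationary. Hence Theorems \ref{thm:optimal} and \ref{thm:odd}(b) hold unchanged.

That convention can create further spurious memories, such as the midpoints of two bipolar memories when $P=2$. However, if $P$ is odd, no tie can occur in the following two situations, so Theorem \ref{thm:even} also holds unchanged in them.

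First, let $K=2$ and let $e^\alpha$ be transcendental, as it is for rational $\alpha>0$. Then $h_i$ is a Laurent polynomial in $e^\alpha$ whose integer coefficients have an odd sum. Hence $h_i\neq0$.

Second, let $K$ be a power of two and $\alpha\geq N^r$. Some level has odd size. By Lemma \ref{lem:lex}, a tie would give $\cB(\sigma,s)=\cB(\sigma,s\zeta)$ for its level sum $\sigma$ and some $s\in\cS$. For $K=2$ this says $\sigma=0$, which is impossible. For $K\geq4$, write $z=\sigma/s=\sum_t\zeta^{j_t}$. The equality becomes $z=\zeta\bar z$, that is, $\sum_t(\zeta^{j_t}-\zeta^{1-j_t})=0$. In the rational basis $1,\zeta,\ldots,\zeta^{K/2-1}$, each summand contributes $\pm1$ to exactly one coordinate of even index. These coordinates thus have an odd sum, a contradiction.

\end{document}
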